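# THE ASYMPTOTICALLY EXACT COMMUNICATION RADIUS OF GAUSSIAN SUPPORT VECTOR MACHINES WITH SPATIALLY PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far information must travel in a switching network before an agent can reproduce the decisions of the centralized support vector machine (SVM). We consider the exact kernel $e^{-\sigma|x-x'|^2}$, no bias term, and data divided among the agents by cubic cells in some location features. Each agent's loss has weight $\Lambda$, at least a fixed constant. An agent must label the inputs of its own cell whose centralized decision value exceeds $\varepsilon\le1$ in modulus. For the hinge loss, as $\Lambda/\varepsilon\to\infty$, the critical distance is
$$(1+o(1))\,\frac{2}{3\pi\sqrt\sigma}\Big[\big(2\ln(\Lambda/\varepsilon)\big)^{3/2}-(\ln\Lambda)^{3/2}\Big].$$
All agents beyond this distance together cannot change those labels, whatever the numbers of agents, samples and features. For suitable data, any single agent within it can reverse one, provided that there are two further features and the surrounding cells are occupied. We obtain such a formula for every power $c\ge1$ of the hinge loss, assuming for $c\ge2$ that $1/\varepsilon$ is polynomially bounded in $\Lambda$. With unrestricted messages, this gives upper and lower bounds on the number of rounds for every switching sequence. Their leading constants agree for the worst jointly connected line.

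Keywords: nonlinear support vector machine, multi-agent system, switching network, lower bound, locality

Classification: 68W15, 68Q32, 93A14

## 1. INTRODUCTION

Distributed SVM training is needed when the data are collected in different places and no central unit is available. Wang, Lin and Qin [14] approximated the Gaussian kernel by random features and ran a stochastic sub-gradient method on $M$ agents whose links are jointly connected over every $B$ rounds. They stated consensus and convergence rates $O(\ln T/T)$, with a convergence constant that grows like $M^4B$. They gave geography as one reason for distributed training, and preferred the first power of the hinge loss to higher powers. This suggests asking how many rounds are really needed when the data are divided geographically, and how the answer depends on the regularization and on the power.

Several lines of work come close to this question. For general nonsmooth strongly convex objectives, [2, 7] showed that the error cannot decay faster than $T^{-2}$ within broad classes of algorithms. Their hard instances are not spatially partitioned Gaussian SVMs. The closest results are the locality theorems of [4, 9, 10], which give exponential decay of sensitivity under smoothness and conditioning assumptions. These do not apply uniformly here, because the hinge loss is nonsmooth and Gaussian Gram matrices can be arbitrarily ill-conditioned. For SVMs, [13] bounded the statistical risk of spatial decompositions, and [6] proved stability bounds that do not decay with distance. For the Gaussian kernel, [5, 11] studied spatial decay in two special linear problems: lattice interpolation and regression in a continuum limit.

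This paper treats worst-case data, for the exact kernel without bias and under Assumptions 2.1 and 2.2 below. Let $\lambda$ be the regularization coefficient of [14] and put $\Lambda=1/(\lambda M)$. For the loss $\max\{0,1-yf(x)\}^c$, define
$$R=\frac1{\pi\sqrt\sigma}\int_0^{\ln(\Lambda/\varepsilon^2)}\sqrt{\ln\Lambda+\kappa u}\;du,\qquad \kappa=\frac2{\bar c}-1,\quad \bar c=\min\{c,2\}. \tag{1}$$
For any fixed $\delta\in(0,1)$ and large $\Lambda/\varepsilon$, the contributions are the following.

- **Sufficiency of the radius $R$:** Arbitrary changes to the data beyond distance $(1+\delta)R$ move an agent's decision values by at most $\varepsilon$ (Theorem 4.2).

- **Necessity of every agent inside it:** Suppose that there are two non-location features and that all cells within distance $R$ have agents. Then any prescribed agent within distance $(1-\delta)R$ can, for suitable data, move a decision value from above $\varepsilon$ to below $-\varepsilon$ (Theorem 5.3).

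- **Round complexity:** Under the same conditions and with unrestricted messages, the optimal number of rounds lies between the flooding times for these two radii, on every switching sequence. On a jointly connected line its worst case is $(1+o(1))BR/\ell$, where $\ell$ is the cell width (Theorem 5.4).

The upper bound combines the Bargmann representation [3], used for the Gaussian kernel in [12], with exponentially weighted estimates in the manner of [1, 8]. The lower bound is built on a slowly modulated version of the alternating lattice coefficients in [5].

Section 2 formulates the problem, and Section 3 moves it to a complex domain. Section 4 gives the algorithm and its analysis. Section 5 constructs the matching examples, and Section 6 concludes.

## 2. PRELIMINARIES AND SVM FORMULATION

In this section, we state the learning problem and the network model.

Write an input as $x=(s,\theta)\in\mathbf R^m\times\mathbf R^{p-m}$ and call $s$ its location. Let $k(x,x')=e^{-\sigma|x-x'|^2}$. Agent $i$ holds $n_i$ samples $(x_{ij},y_{ij})$ with $y_{ij}=\pm1$. For a real $c\ge1$, the centralized SVM $f^*$ minimizes
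$$F(f)=\frac12\|f\|^2+\Lambda\sum_{i=1}^M\frac1{n_i}\sum_{j=1}^{n_i}\max\{0,1-y_{ij}f(x_{ij})\}^c \tag{2}$$
over the reproducing kernel Hilbert space of $k$. An agent without samples contributes no term. This is problem (5) of [14], divided by $\lambda M$, with the exact kernel and with zero bias and slacks.

**Assumption 2.1.** The space $\mathbf R^m$ is tiled by a grid of half-open cubes of side $\ell$. Each agent owns a different cube, which contains the locations of its samples.

The *region* of an agent consists of all inputs located in its cube. Distances between agents are measured between cube centers. An agent is *surrounded* if every cube within distance $R$ of it has an owner.

**Assumption 2.2.** The parameters $m,c,\sigma,\ell$ are fixed, $0<\varepsilon\le1$, and $\Lambda\ge\max\{1,15\ell\sqrt{m\sigma}\}$. If $c\ge2$, then also $\varepsilon\ge\Lambda^{-K}$ for a fixed $K$.

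In round $t=1,2,\dots$, messages travel along the edges of a directed graph $\mathcal G(t)$ that does not depend on the data. An algorithm may be randomized, know the whole graph sequence, and use unrestricted messages and computation. Initially, the only samples an agent knows are its own.

An algorithm is *$\varepsilon$-faithful at $i$* if, for every data set and every $x$ in the region of $i$ with $|f^*(x)|>\varepsilon$, agent $i$ outputs the sign of $f^*(x)$ with probability greater than $1/2$. Let $T_i^*$ be the least number of rounds of such an algorithm. Let $\tau_i(d)$ be the first time by which every agent within distance $d$ has a time-respecting path to $i$.

**Remark 2.3.** Neither the partition nor the absence of a bias can be dropped. Take $c=1$. Give agent $q$ one sample $(x,y)$, and give every other agent two opposite labels at one point. With a free bias, the optimal decision function is the constant $y$. Without a bias it is $y\,k(x,\cdot)$, and without Assumption 2.1 the point $x$ may lie in any region. In both cases an arbitrarily distant agent $q$ decides a label.

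Index all samples by a single letter $j$. Let $\omega_j$ be the weight of sample $j$ in (2), so that each cube carries weight at most $\Lambda$. Let $L_j(\cdot)$ be its loss as a function of the decision value. The optimality condition is
$$f^*=\sum_j\alpha_jk(x_j,\cdot),\qquad-\alpha_j\in\omega_j\,\partial L_j(f^*(x_j)). \tag{3}$$

The phrase "for large $\Lambda/\varepsilon$" refers to a threshold depending only on $m,c,\sigma,\ell,K,\delta$. In the proofs we rescale the inputs so that $\sigma=1$, and set $N=\lceil\ln(\Lambda/\varepsilon^2)\rceil$. It suffices to exclude a sequence of counterexamples with $N\to\infty$. Passing to a subsequence, we may assume
$$\frac{\ln\Lambda}N\to b\in[0,1],\qquad \frac R{N^{3/2}}\to r_b:=\frac1\pi\int_0^1\sqrt{b+\kappa u}\,du. \tag{4}$$
Assumption 2.2 gives $b+\kappa>0$, so $r_b>0$. The letters $C$ and $c_0$ denote positive constants that are uniform along the sequence and may change from line to line.

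## 3. THE GAUSSIAN SVM IN A COMPLEX DOMAIN

In this section, we first attach an energy density to a kernel expansion. Then we bound this density for a solution of (2).

### 3.1. A weighted energy identity

Let $h=\sum_j\nu_jk(x_j,\cdot)$ be a finite real expansion, with $x_j=(s_j,\theta_j)$. Let $\psi(\theta)$ be unit vectors in a Hilbert space with $\langle\psi(\theta),\psi(\theta')\rangle=e^{-|\theta-\theta'|^2}$. For $z=s+\mathrm iv\in\mathbf C^m$, write $z^2=\sum_lz_l^2$ and define
$$H(z)=\sum_j\nu_je^{-(z-s_j)^2}\psi(\theta_j),\qquad\rho(z)=\|H(z)\|^2e^{-4|v|^2},\qquad\mu(s)=\sum_j|\nu_j|e^{-|s-s_j|^2}.$$
Since $h(s,\theta)=\langle H(s),\psi(\theta)\rangle$ and $\|H(z)\|\le\mu(s)e^{|v|^2}$, we have
$$|h(s,\theta)|^2\le\rho(s),\qquad\rho(s+\mathrm iv)\le\mu(s)^2e^{-2|v|^2}. \tag{5}$$
Also, the sum of $|\nu_j|$ over any unit ball of locations is at most $e\sup\mu$.

**Lemma 3.1.** (a) For every $z_0$, $\rho(z_0)\le C\int_{|z-z_0|\le1}\rho$.

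(b) If $\chi$ is entire and $|\chi(z)|e^{-|v|^2}$ is bounded, then
$$\int_{\mathbf C^m}\chi\rho=(\pi/2)^m\sum_j\chi(s_j)\,\nu_j\,h(x_j). \tag{6}$$

Proof. We have $\rho(z)e^{2|z-z_0|^2}=\|H(z)e^{z^2-2z\cdot\bar z_0+|z_0|^2}\|^2$, which is subharmonic. This gives (a).

For (b), put $\zeta=z-s_j$. Since $4|v|^2=-(\zeta-\bar\zeta)^2$,
$$\chi(z)e^{-(z-s_l)^2}\,\overline{e^{-(z-s_j)^2}}\,e^{-4|v|^2}=\chi(s_j+\zeta)\,e^{-2\zeta\cdot(s_j-s_l)-|s_j-s_l|^2}\,e^{-2|\zeta|^2}.$$
By the mean value property, the integral of the right side is $(\pi/2)^m\chi(s_j)e^{-|s_j-s_l|^2}$. Multiply by $\nu_j\nu_le^{-|\theta_j-\theta_l|^2}$ and sum over $j,l$. □

### 3.2. Local bounds for one solution

Put $\bar\Lambda=\Lambda\ln^m(e\Lambda)$. The next lemma shows that a large network cannot concentrate its energy in one place.

**Lemma 3.2.** For the expansion (3), let $l_j=L_j(f^*(x_j))$ and $V(s)=\sum_j\omega_j(1+l_j)e^{-|s-s_j|^2}$. Then $V$, $\mu$ and $\rho$ are everywhere at most $C\bar\Lambda$.

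Proof. Convexity and (3) give $\alpha_jf^*(x_j)\le\omega_j(1-l_j)$ and $|\alpha_j|\le c\,\omega_j(1+l_j)$. Hence $\mu\le cV^*$, where $V^*=\sup V<\infty$. Take $J=4\ln(2+V^*)$ and $\chi(z)=e^{-z^2/J^2}$.

Where $|s||v|\le J^2/2$, we have $\operatorname{Re}\chi\ge|\chi|/2$. Elsewhere $|s|^2/J^2+|v|^2\ge J$, so by (5) the integral of $|\chi|\rho$ over that set is at most $C(V^*)^2e^{-J/2}J^m\le CJ^m$. Since $\sum_j\chi(s_j)\omega_j\le C\Lambda J^m$, identity (6) yields
$$\int|\chi|\rho+\sum_j\chi(s_j)\omega_jl_j\le C\Lambda J^m.$$
With Lemma 3.1(a), this bounds $V(0)$ and every $\rho(\mathrm iv)$ by $C\Lambda J^m$. The origin was arbitrary, so $V^*\le C\Lambda\ln^m(2+V^*)$. Therefore $J\le C\ln(e\Lambda)$, and the claim follows. □

## 4. DISTRIBUTED TRUNCATED SVM ALGORITHM

The upper bound is attained by flooding and truncation, the scheme used for smooth problems in [4].

**Algorithm 1** Distributed Truncated SVM Algorithm

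```
for t = 1, ..., T do
    Each agent sends all local data sets it knows to its out-neighbors in G(t).
end for
Agent i minimizes (2), keeping only the data sets that it knows.
Output: the sign of this minimizer on the region of agent i.
```

Its analysis uses (6) with a weight that is as steep as possible while its real part stays positive where the energy lies. Lemma 4.1 supplies the weight.

**Lemma 4.1.** Let $r>r_b$. There is an entire function $\Psi$ on $\mathbf C^m$, positive on $\mathbf R^m$, such that $|\Psi(\xi+\mathrm iv)|\le\Psi(\xi)e^{C|v|^2}$ and $\phi=\ln\Psi$ has the following properties on $\mathbf R^m$:

(a) $\phi$ is Lipschitz and $\phi(\xi)\le C-c_0|\xi|$;

(b) $\phi(0)>1$, and $\phi(\xi)\le-2$ for $|\xi|\ge r$;

(c) $|\nabla\phi|\sqrt{b+\kappa\phi}<\pi$ on the compact set $\{\phi\ge0\}$.

Proof. For small $\eta>0$ there is a positive continuous function $\gamma$, constant outside a compact interval, with
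$$\gamma(u)>\tfrac1\pi\sqrt{b+\kappa\max\{u,0\}}\quad\text{on }[-\eta,1+\eta],\qquad\int_{-3}^{1+\eta}\gamma<r-\eta.$$
Define $\phi_0$ by $\int_{\phi_0(\xi)}^{1+\eta}\gamma=\sqrt{|\xi|^2+\eta^2}-\eta$. Then $\phi_0(0)=1+\eta$, $\phi_0<-3$ for $|\xi|\ge r$, and $\phi_0$ decreases linearly at infinity. Its gradient is bounded and uniformly continuous, with $|\nabla\phi_0|\le1/\gamma(\phi_0)$.

Let $\Psi$ be the convolution of $e^{\phi_0}$ with a centered Gaussian density. It is entire and has the stated growth. As the variance tends to zero, $\phi\to\phi_0$ and $\nabla\phi\to\nabla\phi_0$ uniformly. A small fixed variance gives (a)–(c). □

Theorem 4.2 shows that the data beyond the radius $R$ can be discarded.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1)$, and let $\Lambda/\varepsilon$ be large. If two data sets agree at all agents within distance $(1+\delta)R$ of agent $i$, then their solutions $f,f'$ satisfy $|f-f'|\le\varepsilon$ throughout the region of $i$.

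Proof. Place the location of the test input at $s=0$, and let $r=(1+\delta/2)r_b$. Expand $h=f-f'$ using (3). A sample of an agent within distance $(1+\delta)R$ is called *shared* and has coefficient $\nu_j=\alpha_j-\alpha'_j$. All other samples are called *outer* and satisfy $|s_j|\ge rN^{3/2}$. By Lemma 3.2, the functions $\mu$ and $\rho$ of $h$ are at most $C\bar\Lambda$.

For a shared sample, monotonicity of $\partial L_j$ gives $\nu_jh(x_j)\le0$. Put $\varpi_j=c^2\omega_j(1+l_j+l_j')$. Then $|\nu_j|\le\varpi_j|h(x_j)|^{\bar c-1}$, where a zeroth power means $1$. For $c=1$ this is immediate from (3), for $1<c\le2$ it is Hölder continuity of the derivative of the loss, and for $c>2$ it follows from the mean value theorem. Consequently
$$|\nu_j|\le\varpi_j^{(1+\kappa)/2}\,|\nu_jh(x_j)|^{(1-\kappa)/2}. \tag{7}$$

Take $\chi(z)=\Psi(z/N^{3/2})^N$. By Lemma 4.1,
$$\chi(s)\le\chi(s')e^{C|s-s'|/\sqrt N},\qquad|\chi(s+\mathrm iv)|\le\chi(s)e^{C|v|^2/N^2}. \tag{8}$$
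Define
$$W(s+\mathrm iv)=\chi(s)\rho(s+\mathrm iv),\qquad\Delta=\sum_{\rm shared}\chi(s_j)|\nu_jh(x_j)|,\qquad E=\bar\Lambda+\Delta+\int W.$$
The number $E$ is finite, and $W\le CE$ by Lemma 3.1(a) and (8). We show that $E\le N^C\bar\Lambda$.

*Step 1: the coefficients.* By (7), Hölder's inequality, Lemma 3.2 and (8), the shared samples contribute at most
$$C\bar\Lambda^{(1+\kappa)/2}\big(E/\chi(s)\big)^{(1-\kappa)/2}$$
to $\mu(s)$. An outer sample has $\chi(s_j)\le1$, so $\chi(s)^{1/2}e^{-|s-s_j|^2}\le Ce^{-|s-s_j|^2/2}$. The outer samples therefore contribute at most $C\bar\Lambda\chi(s)^{-1/2}$. Since $E\ge\bar\Lambda$,
$$\chi(s)\mu(s)^2\le CE\bar\Lambda\max\{1,\chi(s)\}^\kappa. \tag{9}$$

*Step 2: the energy lies in a strip.* Fix $s$ with $\chi(s)\ge1$, and define $Y=Y(s)\ge0$ by $e^{4Y^2}=\bar\Lambda\chi(s)^\kappa$. Then $Y\le C\sqrt N$. We claim that
$$W(s+\mathrm iv)\le CE\,e^{-(|v|-Y)^2}\qquad\text{for }|v|\ge Y. \tag{10}$$
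For $|v|\ge2Y$, (5) and (9) give $W\le CEe^{4Y^2-2|v|^2}\le CEe^{-|v|^2}$.

For $Y\le|v|<2Y$, consider $\Phi(\zeta)=\chi(s)^{1/2}H(s+\zeta v/|v|)\,e^{-\zeta^2/(2N)}$. It is analytic and bounded on the strip $Y\le\operatorname{Im}\zeta\le2Y$. Its last factor absorbs the factors $e^{C|\operatorname{Re}\zeta|/\sqrt N}$ arising from (8). Thus $W\le CE$ gives $\|\Phi\|^2\le CEe^{4Y^2}$ on the lower edge, while (5) and (9) give $\|\Phi\|^2\le CEe^{12Y^2}$ on the upper edge. By Hadamard's three-lines theorem,
$$W(s+\mathrm iv)\le CE\,e^{4Y^2+8Y(|v|-Y)-4|v|^2}=CE\,e^{-4(|v|-Y)^2}.$$
This proves (10).

*Step 3: the weight has positive real part on the strip.* For a small fixed $\eta>0$, let
$$\Gamma=\{s+\mathrm iv:\ \chi(s)\ge1,\ |v|\le Y(s)+\eta\sqrt N\}.$$
Write $\xi=s/N^{3/2}$. Uniformly on $\Gamma$, Taylor's formula and (4) give
$$\chi(s+\mathrm iv)=\chi(s)\exp\Big(\frac{\mathrm i\,v\cdot\nabla\phi(\xi)}{\sqrt N}+O(N^{-1})\Big),\qquad\frac{Y(s)}{\sqrt N}=\frac12\sqrt{b+\kappa\phi(\xi)}+o(1).$$
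By Lemma 4.1(c), for small $\eta$ the modulus of the phase stays below a constant smaller than $\pi/2$. Hence $\rho\operatorname{Re}\chi\ge c_0W$ on $\Gamma$.

Off $\Gamma$, both $W$ and $|\chi|\rho$ are at most $We^{C|v|^2/N^2}$. By (10), the integral of this function over the part where $\chi(s)\ge1$ is at most $EN^Ce^{-\eta^2N/2}=o(E)$. Over the part where $\chi(s)<1$ it is at most $N^C\bar\Lambda$, by Lemma 4.1(a) and the bound $\rho\le C\min\{\bar\Lambda,\bar\Lambda^2e^{-2|v|^2}\}$.

By Lemma 4.1(a) and (b), the outer samples contribute at most $N^C\bar\Lambda^2e^{-2N}\le\bar\Lambda$ to the sum in (6). The shared samples contribute $-\Delta$. Taking real parts in (6), we obtain
$$c_0\Big(\int W+\Delta\Big)\le o(E)+N^C\bar\Lambda.$$
Thus $E\le N^C\bar\Lambda$. Finally, (5) and $\phi(0)>1$ give
$$|h(0,\theta)|^2\le CE/\chi(0)\le\Lambda e^{-N\phi(0)+o(N)}\le\Lambda e^{-N}\le\varepsilon^2.\qquad\square$$

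## 5. LOWER BOUND

In this section, we first construct a chain of samples that transmits a sign. Then we attach the chain to a single agent and derive the round complexity.

### 5.1. An alternating chain

The chain is described by a local frequency $w$ and an amplitude exponent $a$.

**Lemma 5.1.** Let $0\le r<r_b$. There are $r_1\in(r,r_b)$, $\beta\in(\pi/2,\pi)$, and real functions $w>0$ and $u$, analytic near $[0,r_1]$, such that with $a=u/2-w^2/8$:

(a) $wu'=4\beta$ and $w^2/4<b+\kappa u$ on $[0,r_1]$;

(b) $w(0)<1/4$ and $a(0)>3w(0)$;

(c) $a(r)+w(r)^2/4<1/2<a(r_1)$.

Proof. Solve $u_0'=\pi/\sqrt{b+\kappa u_0}$ with $u_0(0)=\eta>0$. For small $\eta$, the solution reaches $1$ strictly between $r$ and $r_b$. Choose $r_1<r_b$ beyond that point, and put $w_0=2\sqrt{b+\kappa u_0}$, so that $u_0'=2\pi/w_0$.

Given $\eta'>0$, there is a polynomial $w$ with $0<w<w_0$ on $[0,r_1]$, with $w<\eta'$ at $0,r,r_1$, and with $\int_0^{r_1}(1/w-1/w_0)<\eta'$. To obtain it, shrink $w_0$ slightly, cut narrow notches down to height $\eta'/2$ at those points, and approximate uniformly.

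Set $\beta=\pi/2+\eta'$ and $u(\xi)=\eta+4\beta\int_0^\xi1/w$. Then $u\ge u_0$, which gives (a). As $\eta'\to0$, we have $u\to u_0$ uniformly, which gives (b) and (c). □

Write $\xi=s/N^{3/2}$, and let $S$ be any real primitive of $\sqrt N\,w(\xi)$. Let $s_j$ be the $O(N^2)$ points of $[0,r_1N^{3/2}]$ with $S(s_j)=\pi j$, $j\in\mathbf Z$. Define
$$\nu_j=(-1)^j\frac{\sqrt\Lambda\,e^{-Na(\xi_j)}}{S'(s_j)},\qquad h(s)=\sum_j\nu_je^{-(s-s_j)^2}.$$
The next lemma shows that, away from the ends, $h$ opposes each of its own coefficients.

**Lemma 5.2.** Uniformly for $2w(0)\sqrt N\le s\le r_1N^{3/2}-N$,
$$h(s)=2\sqrt{\Lambda/\pi}\;e^{-N(a+w^2/4)(\xi)}\big[\cos(S(s)-\beta)+o(1)\big]. \tag{11}$$
In particular, $\nu_jh(s_j)<0$ in this range.

Proof. Let $\Omega=S'(s)$, which is of order $\sqrt N$. For large $N$, the interval $[s-\Omega,s+\Omega]$ lies in $[0,r_1N^{3/2}]$. Choose $s_-<s<s_+$ with $\Omega-1\le|s_\pm-s|\le\Omega$ and $\cos S(s_\pm)=0$. Put $A=\sqrt\Lambda e^{-Na(\xi)}$.

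The function $Na(s/N^{3/2})$ is $C/\sqrt N$-Lipschitz. Hence the terms with $s_j\notin[s_-,s_+]$ sum in modulus to at most $Ae^{-\Omega^2+O(\Omega)}$.

On the rectangle $s_-\le\operatorname{Re}z\le s_+$, $|\operatorname{Im}z|\le\Omega/2$, we have
$$\operatorname{Im}S(z)=(1+o(1))\,\Omega\operatorname{Im}z,\qquad\operatorname{Re}S(z)=S(\operatorname{Re}z)+O\big(|\operatorname{Im}z|^2/N\big).$$
So $\sin S$ has only real zeros there, and $|\sin S|\ge c_0$ on the vertical sides. By the residue theorem, the remaining terms of $h(s)$ sum to
$$\frac{\sqrt\Lambda}{2\pi\mathrm i}\oint\frac{e^{-Na(z/N^{3/2})-(z-s)^2}}{\sin S(z)}\,dz.$$
The vertical sides contribute at most $Ae^{-3\Omega^2/4+O(\Omega)}$.

On the top side, $1/\sin S=-2\mathrm ie^{\mathrm iS}(1+o(1))$. Put $z=s+v+\mathrm i\Omega/2$ with $v$ real. Since $S''=w'/N$, Taylor's formula gives
$$\mathrm iS(z)-Na(z/N^{3/2})-(z-s)^2=\mathrm iS(s)-Na(\xi)-\frac{\Omega^2}4-v^2-\mathrm i\Big(\frac{a'w}2+\frac{w^2w'}8\Big)+O\Big(\frac{1+|v|}{\sqrt N}\Big).$$
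Here $a'w/2+w^2w'/8=wu'/4=\beta$. The top side therefore contributes $\pi^{-1/2}Ae^{-\Omega^2/4}\big(e^{\mathrm i(S(s)-\beta)}+o(1)\big)$, and the bottom side contributes its conjugate. This proves (11). The last claim follows from $\cos\beta<0$. □

### 5.2. Two data sets that differ at one agent

**Theorem 5.3.** Let Assumptions 2.1 and 2.2 hold, let $p\ge m+2$ and $\delta\in(0,1)$, and let $\Lambda/\varepsilon$ be large. Let agent $i$ be surrounded, and let $q$ be any agent within distance $(1-\delta)R$ of it. Then there are two data sets, differing only at $q$, and an input $x$ in the region of $i$, such that their solutions satisfy $f_+^*(x)>\varepsilon$ and $f_-^*(x)<-\varepsilon$.

Proof. Let $D$ be the distance from $q$ to $i$. Passing to a subsequence, assume $D/N^{3/2}\to r<r_b$. Take the chain of Section 5.1 with $S(D)=\beta$.

Let $s$ now be the coordinate on a line through the two cube centers, with $q$ at $0$ and $i$ at $D$. Let $\theta=(\theta_1,\theta_2)$ be two non-location features, and set the other non-location features to zero. All kernel centers will lie in this three-dimensional space, and we describe expansions by their restrictions to it. We first write down two functions $f_\pm$, and then choose data for which they are nearly optimal.

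*Step 1: the background.* Let $Q(\theta)=6e^{-|\theta|^2}\sinh(\theta_1/2)$. It is the difference of the Gaussians centered at $(\pm\frac14,0)$, multiplied by $3e^{1/16}$. Direct evaluation gives $|Q(\pm\frac14,\theta_2)|<0.71$, and $Q(\theta_1,0)>1.1$ for $\theta_1=\frac12,\frac34,1$. So there are points $P_-,P_0,P_+$ with these respective first coordinates and positive second coordinates at which $Q=1$. Put
$$G(s)=\frac1{N\sqrt\pi}\sum_{l\in\mathbf Z:\ -N\le l/N\le r_1N^{3/2}+N}e^{-(s-l/N)^2}.$$
By Poisson summation, $G\le1+O(e^{-N^2})$ everywhere and $G=1+O(e^{-N^2})$ on $[0,r_1N^{3/2}]$. Set $f_0=G(s)Q(\theta)$ if $c\le2$, and $f_0=0$ if $c>2$.

*Step 2: the signal.* For a point $P$ in the upper half-plane, let $O_P(\theta)=e^{-|\theta-P|^2}-e^{-|\theta-\bar P|^2}$, where $\bar P$ is its reflection in the line $\theta_2=0$. This function is odd in $\theta_2$ and positive for $\theta_2>0$.

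Call $j$ *initial* if $s_j<2w(0)\sqrt N$, and *final* if $s_j>r_1N^{3/2}-N$. For initial $j$, let $P^j=P_-$ if $\nu_j>0$ and $P^j=P_+$ if $\nu_j<0$. For all other $j$, let $P^j=P_0$. Define
$$g_0=\frac\Lambda Ne^{-s^2-|\theta|^2}\sinh\Big(\frac{\theta_1}2-\frac38\Big)\sinh\frac{2\theta_2}{\sqrt\Lambda},\qquad g_1=\sum_j\nu_je^{-(s-s_j)^2}\frac{O_{P^j}(\theta)}{O_{P^j}(P_0)},$$
and put $g=g_0+g_1$ and $f_\pm=f_0\pm g$.

The function $g_0$ is an expansion with coefficients $O(\Lambda/N)$ on four *source sites* $(0,\pm\frac14,\pm\Lambda^{-1/2})$, all in the region of $q$. The centers of $g_1$ are the *chain sites* $(s_j,P^j)$ and their reflections.

We claim that at every non-final chain site, $g$ and its coefficient have opposite signs, and
$$|g|\ge c_0\sqrt\Lambda\,e^{-N(a+w^2/4)(\xi_j)}. \tag{12}$$
By oddness, it suffices to consider $(s_j,P^j)$. For non-initial $j$, the claim is Lemma 5.2, because $g(s,P_0)=h(s)$. For $0\le s\le2w(0)\sqrt N$ we have
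$$|g_1(s,\theta)|\le C|\theta_2|\sqrt\Lambda\,e^{-Na(0)},\qquad\pm g_0(s,P_\pm)\ge\frac{c_0\sqrt\Lambda}N\,e^{-4w(0)^2N}. \tag{13}$$
By Lemma 5.1(b), $g_0$ dominates at the initial sites, and the choice of $P^j$ proves the claim.

The first bound in (13) and the formula for $g_0$ also show that $g=o(1)$ at the source sites. Hence $|f_\pm|<3/4$ there.

*Step 3: the test input.* Let $x=(D,0,1)$, so that $f_0(x)=0$. If $|g_0(x)|>2\varepsilon$, we omit the chain and take $g=g_0$.

Otherwise, since $\sqrt\Lambda=\varepsilon e^{N/2+O(1)}$, we have $D^2\ge N/2-o(N)$. Thus $D$ is in the range of Lemma 5.2, and $(D-s_j)^2\ge N(\frac12-3w(0))$ for initial $j$. By Lemma 5.1(b), the initial terms of $g_1(x)$ and of $h(D)$ total $o(\varepsilon)$. Therefore
$$g(x)=\frac{O_{P_0}(0,1)}{O_{P_0}(P_0)}\,h(D)+O(\varepsilon).$$
By (11) and Lemma 5.1(c), $h(D)\ge\varepsilon e^{c_0N}$. In both cases, $f_+(x)=-f_-(x)$ has modulus greater than $2\varepsilon$.

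*Step 4: weighted samples.* Consider a sample with label $y$ and weight $\omega$ at a point where the decision value is $f$. Define its *pull* as $y\omega c(1-yf)^{c-1}$ if $yf<1$, and as $0$ otherwise. This is an admissible value of $\alpha$ in (3). We place samples so that, for both $f_+$ and $f_-$, the pulls at each non-final site add up to the coefficient there.

At a source site, $|f_\pm|<3/4$. One sample of weight $O(\Lambda/N)$ gives the required pull. We choose it separately for the two data sets.

At a center of $f_0$, we have $g=0$ and $|f_0|<3/4$. One sample, of weight at most four times the modulus of the coefficient, serves both data sets. The line meets a cube in length at most $\ell\sqrt m$, so these samples have total weight at most $14.5\,\ell\sqrt m$ per cube.

At a non-final chain site, let $A$ be the modulus of the coefficient and let $\gamma=|g|$. Suppose first that $c\le2$. By Step 2, one of $f_\pm$ has coefficient $-A$ and value $1+(1+o(1))\gamma$ there. The other has coefficient $A$ and value $1-(1+o(1))\gamma$. Place a negative sample whose pull is $-A$ in the first state. Its pull in the second state lies in $[-A,0]$. Add a positive sample, which has no pull in the first state, to bring the total in the second state to $A$. Both weights are at most $CA/\gamma^{c-1}$.

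If $c>2$, the two values are $\pm\gamma$. Two opposite labels of equal weight $\omega$ have a total pull that is odd in the value, opposite to it in sign, and at least $\omega\gamma$ in modulus. So a weight $\omega\le A/\gamma$ serves both data sets.

In both cases, (12) and Lemma 5.1(a) bound each chain weight by
$$\frac{CA}{\gamma^{\bar c-1}}\le\Lambda\exp\Big(\frac{\bar cN}2\Big[\frac{w^2}4-b-\kappa u+o(1)\Big]\Big)\le\Lambda e^{-c_0N}.$$
By Assumption 2.2, every cube thus carries total weight less than $\Lambda$. All sites are located within distance $(r_1+o(1))N^{3/2}$ of the center of $i$. Since $r_1<r_b$ and $i$ is surrounded, their cubes have owners.

*Step 5: unweighted samples.* Take a large even $n$. Round each weight down to an even multiple of $\Lambda/n$ and realize it by repeated samples. Complete every agent's data set to size $n$ with oppositely labeled pairs at $\theta=0$. There $f_\pm=0$, so their pulls cancel. The two data sets differ only at $q$.

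The only remaining mismatches between coefficients and pulls come from rounding and from the final sites, where we placed no samples. The rounding errors total less than $\varepsilon/2$ for large $n$. The final coefficients total $o(\varepsilon)$, because $a(r_1)>1/2$. Hence the objective (2) of each data set has a sub-gradient of norm less than $\varepsilon$ at the corresponding $f_\pm$. By $1$-strong convexity,
$$|f^*_\pm(x)-f_\pm(x)|\le\|f^*_\pm-f_\pm\|<\varepsilon.$$
Step 3 completes the proof, after exchanging the two data sets if necessary. □

### 5.3. The number of rounds

**Theorem 5.4.** Let Assumptions 2.1 and 2.2 hold, let $p\ge m+2$ and $\delta\in(0,1)$, and let $\Lambda/\varepsilon$ be large. For every switching sequence and every surrounded agent $i$,
$$\tau_i\big((1-\delta)R\big)\le T_i^*\le\tau_i\big((1+\delta)R\big).$$
In particular, let $m=1$. Consider the sequences in which only adjacent agents are linked and the union of any $B$ consecutive graphs is strongly connected. The largest value of $T_i^*$ over these sequences is $(1+o(1))BR/\ell$.

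Proof. By Theorem 4.2, Algorithm 1 is $\varepsilon$-faithful at $i$ after $\tau_i((1+\delta)R)$ rounds.

Before time $\tau_i((1-\delta)R)$, some agent $q$ within distance $(1-\delta)R$ has no time-respecting path to $i$. The output of $i$ then has the same distribution on the two data sets of Theorem 5.3. It cannot be correct with probability greater than $1/2$ on both.

On a line, joint connectivity forces every directed link to appear in every $B$ consecutive rounds, so $\tau_i(d)\le B\lfloor d/\ell\rfloor$. Equality holds for $d\le R$ when the links appear only in rounds $B,2B,\dots$. Let $\delta\to0$. □

**Remark 5.5.** Consider the worst line network of Theorem 5.4. For the hinge loss with $\Lambda$ fixed,
$$T_i^*=(1+o(1))\,\frac{4\sqrt2}{3\pi}\,\frac B{\ell\sqrt\sigma}\,\ln^{3/2}\frac1\varepsilon .$$
For fixed $\varepsilon$ and $\Lambda\to\infty$, every power $c\ge2$ needs $(1+o(1))B(\ln\Lambda)^{3/2}/(\pi\ell\sqrt\sigma)$ rounds. The choice $c=1$ made in [14] multiplies this by $\frac23(2^{3/2}-1)\approx1.22$.

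## 6. CONCLUSION

In this paper, we found the distance over which one agent can affect another agent's decisions in a bias-free Gaussian SVM with spatially partitioned data. Formula (1) gives it up to a factor $1+o(1)$, jointly in the regularization, the accuracy and the power of the loss. For a given $\Lambda$, it does not depend on the size of the network.

The lower bound holds for all algorithms, including those that exchange raw data, but it uses worst-case data with many repeated points. Algorithm 1 does exchange samples, which [14] avoids. Whether the same number of rounds can be reached with short messages that contain no samples remains open.
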